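\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\PP}{\mathcal P}
\newcommand{\EE}{\mathcal E}
\newcommand{\hh}{\mathcal H}
\newcommand{\ind}{\mathbf 1}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Comparison Inequalities for\\ Multiclass Learning with Lipschitz Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the price of relaxing classification with $T$ classes to the minimization of a convex Lipschitz loss. Losses are normalized so that the Lipschitz constant times the radius of the minimizers is bounded by an absolute constant. In this normalization, the known comparison inequalities are either linear with a constant of order $T$, or independent of $T$ with exponent $1/2$. We construct one smooth, unconstrained simplex loss for which the constant is of order $\sqrt T$ and the exponent is $2/3$. Under Tsybakov's noise condition, the same loss raises the exponent from $\frac{q+1}{q+2}$ to $\frac{3q+2}{3q+3}$. All three bounds are optimal, up to absolute constants, among convex losses on Hilbert spaces of any dimension with any deterministic decoding.
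\end{abstract}

\section{Introduction}

Classification problems with thousands of labels are now common, and a guarantee for such problems is useful only if it depends mildly on the number $T$ of classes. Most algorithms minimize a convex loss in place of the misclassification risk. A {\em comparison inequality} then converts the excess expected loss $\Delta\EE$ into a bound on the excess misclassification risk $\Delta R$. Using the simplex coding, Mroueh, Poggio, Rosasco and Slotine \cite[Theorem~1]{MPRS} proved
\begin{equation}\label{old}
\Delta R\le (T-1)\,\Delta\EE\quad\text{for two SVM losses},\qquad
\Delta R\le \Big(\tfrac{2(T-1)}{T}\,\Delta\EE\Big)^{1/2}\quad\text{for least squares},
\end{equation}
and pointed out the tradeoff between the exponent and the constant. Many losses have been proposed since. To our knowledge, none has been shown to improve the order of either bound, once the losses are normalized by the quantity that governs stochastic gradient methods \cite{OBL}.

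In this paper we find the optimal tradeoff. We introduce a simplex loss, built on the running averages of the sorted class probabilities, which has the same normalization as the losses in \eqref{old}, up to an absolute factor, and satisfies
\[
\Delta R\le 6\min\big\{\sqrt T\,\Delta\EE,\ \Delta\EE^{2/3}\big\}.
\]
Here $T$ can be replaced by an effective number of classes, and the exponent improves further under low noise. The loss has no parameter to tune, uses the usual decoding, and requires no constraint on the hypotheses. We then prove a matching lower bound for all convex losses, at every accuracy and every noise level.

Section~\ref{back} fixes the setting and reviews earlier results. The loss is defined in Section~\ref{sec:loss}, and the upper and lower bounds are stated in Section~\ref{sec:theory}. Section~\ref{sec:algo} gives a consequence for kernel methods. All proofs are in the appendix.

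\section{Problem Statement and Previous Work}\label{back}

Let $(X,Y)$ take values in $\XX\times\YY$, where $\YY=\{1,\dots,T\}$ and $T\ge2$. We write $\PP\subset\R^T$ for the set of probability vectors, $e_y$ for its vertices, $\rho_\XX$ for the law of $X$, and $\rho(x)\in\PP$ for the conditional law of $Y$. The risk $R(b)=\mathbb P(b(X)\ne Y)$ is minimized by a Bayes rule $b_\rho(x)\in\arg\max_y\rho_y(x)$. Norms without a subscript are Euclidean or Hilbert norms.

For $p\in\PP$ with sorted entries $p_{(1)}\ge\dots\ge p_{(T)}$, and for $a\in\YY$, let
\[
t(a,p)=p_{(1)}-p_a,\qquad m(p)=p_{(1)}-p_{(2)},\qquad \nu(p)=\sum_{y}\big(p_y/p_{(1)}\big)^2 .
\]
These are the cost of predicting $a$, the margin, and the {\em effective number of classes}. The last is at most the size of the support of $p$, and
\begin{equation}\label{nu}
1\le\nu(p)\le\min\{T,\ 1/p_{(1)}\}.
\end{equation}
For instance, $\nu(p)<2$ for the Zipf law $p_{(j)}\propto 1/j$, whatever $T$ is.

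\subsection{Relaxation Error and Scale}

Multiplying a loss by a large number improves its comparison inequality and changes nothing else, so a normalization is needed. Osokin, Bach and Lacoste-Julien \cite{OBL} use the size of the gradients times the norm of the optimum, which is the constant in the convergence rate of stochastic gradient descent. We use the pointwise version of this quantity.

\begin{definition}[{\bf Scale}]\label{def:scale}
A {\em convex relaxation of scale $\Lambda>0$} consists of
\begin{enumerate}
\item a nonempty closed convex subset $U$ of a real Hilbert space, contained in a ball of radius $M$;
\item a loss $W:\YY\times U\to\R$ such that each $W(y,\cdot)$ is convex and $L$-Lipschitz, with $LM\le\Lambda$;
\item a decoding map $d:U\to\YY$.
\end{enumerate}
\end{definition}

The conditional excess loss is $\delta(u,p)=\sum_yp_yW(y,u)-\inf_{v\in U}\sum_yp_yW(y,v)$. For $f:\XX\to U$ we put
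\[
\Delta\EE(f)=\int\delta(f(x),\rho(x))\,d\rho_\XX,\qquad
\Delta R(f)=R(d\circ f)-R(b_\rho)=\int t\big(d(f(x)),\rho(x)\big)\,d\rho_\XX .
\]
For a loss defined on a whole space, $U$ can be any bounded closed convex set that contains a conditional minimizer for every $p$. This restriction does not change $\delta$, and the loss needs to be Lipschitz only on $U$. The binary hinge loss has scale $1$.

\medskip\noindent{\bf Previous Work on Multiclass Comparison Inequalities.}
The binary theory is developed in \cite{BJM}, and multiclass consistency in \cite{Zhang,TB}. Quantitative multiclass results fall into two groups.

The first group consists of linear inequalities. They exist for every consistent polyhedral loss \cite{FW}, but their constants grow with $T$. The constant is $T-1$ for the SVM losses of \cite{MPRS}. It is $T$ for the adversarial, or max-min margin, loss of \cite{Fathony}, see \cite[Proposition~5]{DKR} and \cite{NBR}. Cao, Bao, Feng and An \cite{Cao} obtained a linear inequality for a smooth loss, again with constant $T$. Mohri and Zhong \cite{MZ} obtained one for smooth sums of $T-1$ pairwise losses. The gradient of such a sum at the origin has norm at least $T-1$, so a factor of order $T$ appears after normalization.

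The second group consists of square root inequalities, whose constants can be independent of $T$ \cite{Zhang,MPRS,APS}. Under Tsybakov's condition their exponent becomes $\frac{q+1}{q+2}$, see \cite[Theorem~2]{MPRS} and \cite{APS,MMZ}.

The lower bounds that we know of concern particular losses, such as the quadratic one \cite{OBL}, or losses that are smooth and locally strongly convex \cite{FW}. They do not say what dependence on $T$ a general convex loss can achieve.

\section{A Simplex Loss Based on Ces\`aro Means}\label{sec:loss}

\noindent{\bf Simplex Coding.}
As in \cite{MPRS}, labels are coded by unit vectors $c_1,\dots,c_T\in\R^{T-1}$ with $\scal{c_y}{c_{y'}}=-\frac1{T-1}$ for $y\ne y'$. The decoding is $D(u)=\arg\max_y\scal{c_y}{u}$, with ties broken by the smallest index. The matrix $C$ with columns $c_y$ satisfies
\begin{equation}\label{gram}
C^\top C=\tfrac{T}{T-1}I-\tfrac1{T-1}\ind\ind^\top,\qquad \nor{C}_{\rm op}^2=\tfrac T{T-1}\le2 .
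\end{equation}
The three losses in \eqref{old} have conditional minimizers in the convex hull $C\PP$ of the code vectors. On that set the two SVM losses, SH-SVM and SC-SVM, both equal $1-\scal{c_y}{u}$ and have scale $1$. The least squares loss $\nor{c_y-u}^2$, called S-LS, has scale $4$.

\medskip\noindent{\bf The Loss Function.}
For $v\in\R^T$ let $S_k(v)$ be the sum of the $k$ largest numbers among $|v_1|,\dots,|v_T|$. Define
\[
N(v)=\Big(\sum_{k=1}^T\big(S_k(v)/k\big)^2\Big)^{1/2},\qquad
\Omega(v)=N(v)+\nor{v}_\infty+\tfrac12\nor{v}^2 .
\]
Each $S_k$ is a permutation invariant norm, and hence so is $N$. Hardy's inequality \cite[Theorem~326]{HLP} states that, for $1<r<\infty$, the $\ell^r$ norm of the running averages of a nonnegative sequence is at most $\frac r{r-1}$ times the $\ell^r$ norm of the sequence. Therefore, for every $T$,
\begin{equation}\label{hardy}
N(v)\le2\nor{v}.
\end{equation}

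\begin{definition}[{\bf Simplex Ces\`aro Loss}]
The loss {\bf S-CL} is defined, for $y\in\YY$ and $u\in\R^{T-1}$, by
\begin{equation}\label{loss}
V(y,u)=\max_{\pi\in\PP}\big\{\scal{C\pi-c_y}{u}-\Omega(\pi)\big\}+\Omega(e_1).
\end{equation}
\end{definition}

The new ingredient is $N$. It has a kink wherever two probabilities tie, and this yields a linear inequality. By \eqref{hardy} it is nevertheless comparable to the Euclidean norm, and this keeps the scale bounded. The term $\nor{\cdot}_\infty$ gives the optimal exponent under low noise, and the quadratic term makes $V$ smooth.

\begin{remark}[Related approaches]
Formula \eqref{loss} is the standard construction of a convex loss from an entropy \cite{DKR,BMN}. Entropies given by $\ell^r$ norms appear in \cite{BMN}, and $\nor{\cdot}_\infty$ alone gives the adversarial loss \cite{Fathony,DKR}. The idea of adding a strongly convex term, to gain smoothness while keeping a linear inequality, is due to \cite{Cao}. The norm $N$ is the classical renorming of a Lorentz space by the averaged rearrangement \cite{BS}. We are not aware of an earlier use of it as an entropy.
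\end{remark}

\section{Relaxation Error Analysis}\label{sec:theory}

Let $\EE(f)=\E\,V(Y,f(X))$ for $f$ in the space $L^1(\XX,\rho_\XX)$ of integrable functions with values in $\R^{T-1}$. The first theorem describes the relaxation error of S-CL with the decoding $D$.

\begin{theorem}\label{main}
For every $T\ge2$, the function $V(y,\cdot)$ is convex and $2$-Lipschitz, has a $2$-Lipschitz gradient, and satisfies $V(y,u)\ge\ind[D(u)\ne y]$. In particular $\EE:L^1(\XX,\rho_\XX)\to\R^+$ is convex and continuous. Moreover:
\begin{enumerate}
\item $\EE$ has a minimizer $f_\rho$ such that $\nor{f_\rho(x)}\le4$ for all $x$ and $D\circ f_\rho$ is a Bayes rule. The loss has scale $8$, and $\Delta\EE(f)=\EE(f)-\EE(f_\rho)$.
\item Every $f\in L^1(\XX,\rho_\XX)$ satisfies
\begin{equation}\label{weighted}
\int\frac{t\big(D(f(x)),\rho(x)\big)}{\sqrt{\nu(\rho(x))}}\,d\rho_\XX\le\frac{16}3\,\Delta\EE(f).
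\end{equation}
\item Let $\nu(\rho(x))\le K$ almost surely, as is always the case for $K=T$. Then
\[
\Delta R(f)\le\min\Big\{\tfrac{16}3\sqrt K\,\Delta\EE(f),\ \big(\tfrac{16}3\,\Delta\EE(f)\big)^{2/3}\Big\}.
\]
\end{enumerate}
\end{theorem}

The exponent improves when small margins are rare. We use the noise condition of \cite[Definition~2]{MPRS}, written in terms of $\rho$.

\begin{definition}
Let $q\ge0$ and $B_q\ge1$. The distribution satisfies the multiclass noise condition if
\begin{equation}\label{noise}
\rho_\XX\big(\{x: m(\rho(x))\le\gamma\}\big)\le B_q\gamma^q\qquad\text{for all }\gamma>0 .
\end{equation}
For $q=0$ every distribution satisfies it.
\end{definition}

\begin{theorem}\label{thm:noise}
If \eqref{noise} holds, then for S-CL and every $f\in L^1(\XX,\rho_\XX)$,
\[
\Delta R(f)\le6\,B_q^{\frac1{3q+3}}\,\Delta\EE(f)^{\frac{3q+2}{3q+3}} .
\]
\end{theorem}

Together, the two theorems give $\Delta R\le6\,\psi(\Delta\EE)$, where
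\begin{equation}\label{psi}
\psi(s)=\min\Big\{\sqrt K\,s,\ \ s^{2/3},\ \ B_q^{\frac1{3q+3}}s^{\frac{3q+2}{3q+3}}\Big\}.
\end{equation}
The next theorem shows that no convex relaxation does better. It assumes no symmetry, smoothness or consistency, and no bound on the dimension.

\begin{theorem}\label{lower}
Consider any convex relaxation of scale $\Lambda$. Let $K\in\{2,\dots,T\}$, $q\ge0$, $B_q\ge1$ and $s\in(0,1]$. There are a distribution on a two-point input space, satisfying $\nu(\rho(x))\le K$ and \eqref{noise}, and a function $f:\XX\to U$, such that
\[
\Delta\EE(f)\le\Lambda s\qquad\text{and}\qquad\Delta R(f)\ge\psi(s)/85 .
\]
\end{theorem}

This settles the tradeoff between exponent and constant. Table~\ref{table} compares the result with \cite{MPRS}.

\begin{corollary}\label{tradeoff}
For $\alpha\in(0,1]$, let $C_T(\alpha)$ be the infimum of the constants $c$ for which some convex relaxation of scale $1$ satisfies $\Delta R\le c\,\Delta\EE^\alpha$ for all distributions and all $f$. Then
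\[
\tfrac1{85}\,T^{\max\{0,\,3\alpha/2-1\}}\le C_T(\alpha)\le48\,T^{\max\{0,\,3\alpha/2-1\}} .
\]
The upper bound is attained for all $\alpha$ by the single loss $V/8$.
\end{corollary}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
 & Losses of \cite{MPRS} & S-CL & Best possible\\ \hline
Order of the constant for $\alpha=1$ & $T$ (SVM) & $\sqrt T$ & $\sqrt T$\\ \hline
Exponent with a constant free of $T$ & $\frac12$ (S-LS) & $\frac23$ & $\frac23$\\ \hline
The same, under condition \eqref{noise} & $\frac{q+1}{q+2}$ (S-LS) & $\frac{3q+2}{3q+3}$ & $\frac{3q+2}{3q+3}$\\ \hline
\end{tabular}
\caption{Comparison inequalities for convex relaxations of bounded scale.}\label{table}
\end{table}

\begin{remark}
A new loss is needed, because both inequalities in \eqref{old} can be equalities. For the SVM losses take $u=0$ and $p$ uniform on $\YY\setminus\{D(0)\}$. Then $t=(T-1)^{-1}$ and $\delta=(T-1)^{-2}$. For S-LS take $u=\frac12(c_1+c_2)$ and $p=\frac{1-t}2e_1+\frac{1+t}2e_2$. Then $\delta=\frac{T}{2(T-1)}t^2$.
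\end{remark}

\begin{remark}\label{norms}
Two features of Definition~\ref{def:scale} matter for optimality. The first is that decoding is deterministic. For SH-SVM, a label drawn from $\pi$ when $u=C\pi$ has excess risk $\frac{T-1}T\delta(u,p)$. The second is that the scale is measured in a Hilbert norm, as is appropriate for kernel methods. If it is measured in $\ell^r$, with $2\le r<\infty$ fixed, then the best exponent with a constant free of $T$ is $\frac r{r+1}$. This is proved in Appendix~\ref{app:norms}.
\end{remark}

\section{Computational Aspects and Online Learning}\label{sec:algo}

\noindent{\bf Evaluating the Loss.}
The gradient of $V(y,\cdot)$ is $C\pi(u)-c_y$, where $\pi(u)$ is the unique maximizer in \eqref{loss}. Order the labels by decreasing score $\scal{c_y}{u}$. Since $\Omega$ is permutation invariant, the maximum can be restricted to $\pi_1\ge\dots\ge\pi_T$, where $S_k(\pi)=\pi_1+\dots+\pi_k$ is linear. A gradient therefore costs one sort and one second order cone program with $O(T)$ variables and constraints. We do not have a closed form. Lemma~\ref{lem:target} shows that $\pi(f_\rho(x))=\rho(x)$, so the target function also determines the class probabilities.

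\medskip\noindent{\bf Online Optimization.}
Let $\hh$ be the reproducing kernel Hilbert space of $\R^{T-1}$-valued functions with a measurable kernel $\kappa(x,x')I$, where $\kappa(x,x)\le1$. Given independent copies $(x_i,y_i)_{i=1}^n$ of $(X,Y)$, set
\[
f_1=0,\qquad f_{i+1}=f_i-\eta\,\kappa(\cdot,x_i)\nabla V(y_i,f_i(x_i)),\qquad \bar f=\frac1n\sum_{i=1}^nf_i .
\]

\begin{corollary}\label{sgd}
Assume \eqref{noise} and $\nu(\rho(x))\le K$ almost surely. Let $G>0$, $\eta=G/(2\sqrt n)$ and $\mathcal A(G)=\inf\{\Delta\EE(g):\nor{g}_\hh\le G\}$. Then
\[
\E\,\Delta R(\bar f)\le6\,\psi\Big(\frac{2G}{\sqrt n}+\mathcal A(G)\Big).
\]
\end{corollary}

\subsection{Comparison of Learning Complexity}

In the well specified case $\mathcal A(G)=0$ considered in \cite{OBL}, an excess risk $\varepsilon$ is reached after a number of steps of order $G^2\min\{T/\varepsilon^2,\,1/\varepsilon^3\}$. The inequalities \eqref{old}, combined with the same $G/\sqrt n$ bound, give $G^2\min\{T^2/\varepsilon^2,\,1/\varepsilon^4\}$. By Theorem~\ref{lower}, no other convex loss makes this conversion more efficient.

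This is a statement about the relaxation error, and it is not a minimax bound for classification. The approximation term also depends on the loss. The target function of S-CL jumps where two labels exchange rank, so $\mathcal A(G)$ may be larger than the corresponding term for least squares.

\appendix
\section{Proof of Theorems~\ref{main} and~\ref{thm:noise}}

We first identify the conditional minimizers. In this appendix $\delta$ refers to $V$ on all of $\R^{T-1}$.

\begin{lemma}\label{lem:target}
There is a Borel map $p\mapsto u_p$ on $\PP$ with $\nor{u_p}\le4$, $\pi(u_p)=p$ and $\delta(u_p,p)=0$. Moreover, for all $u$ and $p$,
\begin{equation}\label{regret}
\delta(u,p)=\max_{\pi\in\PP}\big\{\scal{C\pi-Cp}{u}+\Omega(p)-\Omega(\pi)\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Order the labels by decreasing $p_y$, breaking ties by index, and let $A_k$ be the set of the first $k$ labels. Put
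\[
z=\frac1{N(p)}\sum_{k=1}^T\frac{S_k(p)}{k^2}\,\ind_{A_k}.
\]
By the Cauchy--Schwarz inequality, every $v\in\R^T$ satisfies
\[
\scal zv\le\frac1{N(p)}\sum_k\frac{S_k(p)S_k(v)}{k^2}\le N(v),
\]
with equality for $v=p$. Thus $z$ is a subgradient of $N$ at $p$, and $\nor z\le2$ by \eqref{hardy}. It follows that $g=z+\ind_{A_1}+p$ is a subgradient of $\Omega$ at $p$, with $\nor g\le4$.

Let $u_p=\frac{T-1}TCg$, which is a Borel function of $p$. By \eqref{gram}, $\nor{u_p}\le4$ and $\scal{C\pi}{u_p}=\scal\pi g-\frac1T\sum_yg_y$ for $\pi\in\PP$. Hence $\pi=p$ maximizes $\scal{C\pi}{u_p}-\Omega(\pi)$.

The right side of \eqref{regret} equals $\sum_yp_yV(y,u)+\Omega(p)-\Omega(e_1)$. It is nonnegative, as the choice $\pi=p$ shows, and it vanishes at $u=u_p$. It therefore equals $\delta(u,p)$.
\end{proof}

To bound \eqref{regret} from below, we choose $\pi$ by moving mass from the most likely labels to the decoded label until they are level.

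\begin{lemma}\label{lem:level}
Let $p\in\PP$ and $a\in\YY$, with $t=t(a,p)>0$. There is $p'\in\PP$ such that $p'_j\le p_j$ for all $j\ne a$, and
\[
N(p)-N(p')\ge\frac3{16}\,\frac t{\sqrt{\nu(p)}},\qquad
\nor p_\infty-\nor{p'}_\infty\ge\frac{m(p)}2,\qquad \nor{p'}\le\nor p .
\]
\end{lemma}

\begin{proof}
The function $F(\theta)=\sum_j(p_j-\theta)_+-(\theta-p_a)$ is continuous and strictly decreasing, with $F(p_a)>0>F(p_{(1)})$. Let $\theta\in(p_a,p_{(1)})$ be its zero and let $J=\{j:p_j>\theta\}$. Then $J\ne\emptyset$, $a\notin J$, and $\theta$ is the mean of the entries of $p$ on $J\cup\{a\}$. Let $p'$ be obtained by replacing these entries with $\theta$.

Clearly $p'\in\PP$, $p'_j\le p_j$ for $j\neq a$, and $\nor{p'}_\infty=\theta$. Also, $p'$ is an average of permutations of $p$. Hence $\nor{p'}\le\nor p$ and $S_k(p')\le S_k(p)$ for all $k$.

Since $t>0$, we have $p_a\le p_{(2)}$. Thus $F\big(\frac12(p_{(1)}+p_{(2)})\big)=p_a-p_{(2)}\le0$, so that $\theta\le\frac12(p_{(1)}+p_{(2)})$. This proves the second inequality.

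For the first one, put
\[
\xi=p_{(1)}-\theta,\qquad\omega=\theta-p_a=\sum_{j\in J}(p_j-\theta).
\]
Then $0<\xi\le\omega\le\theta$, $t=\omega+\xi$ and $p_{(1)}=\theta+\xi$. For $k\le|J|$ we have $S_k(p')/k=\theta$ and $S_k(p)/k\ge p_{(k)}$. For larger $k$ we use $S_k(p')\le S_k(p)$. This gives
\begin{equation}\label{drop}
N(p)^2-N(p')^2\ge\sum_{j\in J}(p_j^2-\theta^2)\ge2\theta\omega+\xi^2 .
\end{equation}
The right side is at least $\frac34p_{(1)}t$, because
\[
4(2\theta\omega+\xi^2)-3(\theta+\xi)(\omega+\xi)=(\theta-\xi)(\omega-\xi)+2\theta(\omega-\xi)+2\omega(\theta-\xi)\ge0 .
\]
Finally, \eqref{hardy} gives $N(p)+N(p')\le4\nor p=4p_{(1)}\sqrt{\nu(p)}$. Dividing \eqref{drop} by $N(p)+N(p')$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:point}
If $t=t(D(u),p)>0$, then
\[
\delta(u,p)\ \ge\ \frac3{16}\,\frac t{\sqrt{\nu(p)}}+\frac{m(p)}2\ \ge\ \frac3{16}\,t^{3/2}+\frac{m(p)}2 .
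\]
\end{lemma}

\begin{proof}
Take $p'$ from Lemma~\ref{lem:level} with $a=D(u)$. Since $a$ has the largest score,
\[
\scal{Cp'-Cp}u=\sum_{j\ne a}(p_j-p'_j)\scal{c_a-c_j}u\ge0 .
\]
Choosing $\pi=p'$ in \eqref{regret} gives $\delta(u,p)\ge\Omega(p)-\Omega(p')$, and Lemma~\ref{lem:level} yields the first inequality. The second follows from $\nu(p)\le1/p_{(1)}\le1/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The function $V(y,\cdot)$ is a maximum of affine functions whose slopes $C\pi-c_y$ have norm at most $2$. It is therefore convex and $2$-Lipschitz, and so is $\EE$ on $L^1$. The conjugate of a closed $1$-strongly convex function has a $1$-Lipschitz gradient, given by the maximizer. We apply this to the restriction of $\Omega$ to $\PP$, at the point $C^\top u$. It shows that $\nabla V(y,u)=C\pi(u)-c_y$, and that this gradient has Lipschitz constant at most $\nor C_{\rm op}^2\le2$.

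Taking $\pi=e_y$ in \eqref{loss} gives $V\ge0$. If $D(u)=a\ne y$, take $\pi=\frac12(e_y+e_a)$. Then $\scal{C\pi-c_y}u\ge0$, so
\[
V(y,u)\ge N(e_y)-N(\pi)+\tfrac12+\tfrac14 .
\]
Here $N(e_y)^2-N(\pi)^2=\frac34$ and $N(e_y)^2\le\sum_{k\ge1}k^{-2}<\frac94$. Hence $N(e_y)-N(\pi)\ge\frac14$ and $V(y,u)\ge1$.

Set $f_\rho(x)=u_{\rho(x)}$. By Lemma~\ref{lem:target} it is measurable, has norm at most $4$, and minimizes the conditional loss at every $x$. So it minimizes $\EE$, and $\Delta\EE(f)=\EE(f)-\EE(f_\rho)$. The ball of radius $4$ can serve as $U$, which gives scale $8$. Since $\delta(u_p,p)=0$, Lemma~\ref{lem:point} forces $t(D(u_p),p)=0$, so $D\circ f_\rho$ is a Bayes rule.

Write $t(x)=t(D(f(x)),\rho(x))$. Integrating Lemma~\ref{lem:point} over $\{t>0\}$ gives \eqref{weighted}, and hence the linear bound. It also gives
\begin{equation}\label{moment}
\int t^{3/2}\,d\rho_\XX\le\tfrac{16}3\,\Delta\EE(f).
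\end{equation}
The bound with exponent $2/3$ follows from Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Let $s=\Delta\EE(f)$. By Theorem~\ref{main} we may assume $s>0$. Regard $t$, $m$ and $\delta$ as functions of $x$. Where $t>0$, Lemma~\ref{lem:point} and the weighted arithmetic--geometric mean inequality give
\[
\delta\ge\tfrac23\cdot\tfrac9{32}t^{3/2}+\tfrac13\cdot\tfrac32m\ge\big(\tfrac{243}{2048}\big)^{1/3}t\,m^{1/3}\ge\tfrac25\,t\,m^{1/3}.
\]
Fix $\gamma>0$ and use this bound on $\{m>\gamma\}$. On $\{m\le\gamma\}$ use H\"older's inequality, \eqref{noise} and \eqref{moment}. We obtain
\[
\Delta R(f)\le\tfrac52\,\gamma^{-1/3}s+(B_q\gamma^q)^{1/3}\big(\tfrac{16}3s\big)^{2/3}.
\]
Choose $\gamma=(s/B_q)^{1/(q+1)}$, so that $B_q\gamma^q=s/\gamma$. The right side becomes $\big(\frac52+(\frac{16}3)^{2/3}\big)s\gamma^{-1/3}\le6s\gamma^{-1/3}$, which is the claim.
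\end{proof}

\section{Proof of Theorem~\ref{lower}}

Dividing $W$ by $\Lambda$, we assume $LM\le1$. We use two standard results.
\begin{itemize}
\item {\em Minimax theorem} \cite{Sion}. Consider a real function on a product of two compact convex sets. If it is convex and lower semicontinuous in the first variable, and concave and upper semicontinuous in the second, then its min-max equals its max-min. We apply this with the weak topology on $U$, in which $U$ is compact and each $W(y,\cdot)$ is lower semicontinuous.
\item {\em Contraction inequality} (\cite{LT}, in the form of \cite[Lemma~26.9]{SSBD}). Let $H\subset\R^k$ be bounded, let $\zeta:\R\to\R$ be $1$-Lipschitz, and let $\sigma_1,\dots,\sigma_k$ be independent uniform signs. Then $\E\sup_{h\in H}\sum_y\sigma_y\zeta(h_y)\le\E\sup_{h\in H}\sum_y\sigma_yh_y$.
\end{itemize}

The idea is that a good comparison inequality lets us lower the vector of losses by any fractional amount, at the price of raising one coordinate by a whole unit. The decoding chooses that coordinate, but its choice is invisible modulo the integers. Every pattern of half-integers can then be reached, and a Lipschitz loss on a bounded set cannot realize so many patterns.

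The iteration resembles error diffusion, whose invariant regions are related to lattice tilings \cite{ANSTW}. The principle that a convex set meeting every coset of a lattice must be large underlies the determinant bound in discrepancy theory \cite{LSV}. Here we measure size by Rademacher complexity.

\begin{lemma}\label{lem:hard}
Let $2\le k\le T$, and let $\PP_k$ be the set of $p\in\PP$ supported on $[k]=\{1,\dots,k\}$. There are $u\in U$ and $p\in\PP_k$ such that $t=t(d(u),p)$ satisfies
\[
t>\frac1{12k}\qquad\text{and}\qquad\delta(u,p)\le\frac{17\,t}{\sqrt k}.
\]
\end{lemma}

\begin{proof}
Put $\lambda=17/\sqrt k$ and $\tau=1/(12k)$. Suppose that no such pair exists. Since $\delta\ge0$, we then have
\begin{equation}\label{assume}
\delta(u,p)\ge\lambda\big(t(d(u),p)-\tau\big)\qquad\text{for all }u\in U,\ p\in\PP_k .
\end{equation}
In this proof, sums over $y$ run over $[k]$.

\medskip\noindent{\em Step 1: one move.}
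Let $u\in U$, and let $\beta\in[0,\infty)^k$ satisfy $\sum_y\beta_y\le1$. We claim that some $u'\in U$ satisfies
\begin{equation}\label{move}
W(y,u')\le\ell_y:=W(y,u)+\lambda\big(\ind[d(u)=y]-\beta_y+\tau\big)\qquad\text{for all }y\in[k].
\end{equation}
For $p\in\PP_k$ we have $\sum_y\beta_yp_y\le p_{(1)}$. We also have $\sum_yp_y\ind[d(u)=y]=p_{d(u)}$, even if $d(u)\notin[k]$. By \eqref{assume},
\[
\sum_yp_y\ell_y\ge\sum_yp_yW(y,u)-\lambda\big(t(d(u),p)-\tau\big)\ge\min_{v\in U}\sum_yp_yW(y,v).
\]
Thus $\max_{p\in\PP_k}\min_{v\in U}\sum_yp_y(W(y,v)-\ell_y)\le0$, and the minimax theorem provides $u'$.

\medskip\noindent{\em Step 2: linearization.}
Let $u_0$ minimize $\sum_yW(y,\cdot)$ on $U$. Extend each $W(y,\cdot)$ to the whole space by $v\mapsto\inf_{u\in U}\{W(y,u)+L\nor{v-u}\}$. The extensions are finite, convex and $L$-Lipschitz. By the sum rule for subdifferentials and the optimality of $u_0$, they have subgradients $g_y$ at $u_0$ such that $\nor{g_y}\le L$ and $\scal{\sum_yg_y}{u-u_0}\ge0$ for all $u\in U$. Put $h_y(u)=\scal{g_y}{u-u_0}/\lambda$. Then, on $U$,
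\begin{equation}\label{lin}
\lambda h_y(u)\le W(y,u)-W(y,u_0),\qquad\sum_yh_y(u)\ge0 .
\end{equation}

\medskip\noindent{\em Step 3: reaching every pattern.}
Fix $A\subseteq[k]$, and set $w=\frac12\ind_A$ and $n_A=\lceil|A|/2\rceil$. Starting from $u_0$, apply Step~1 a total of $n_A$ times with $\beta=w/n_A$. If $A=\emptyset$, make no move. Let $u_A$ be the final point, and let $z_y$ be the number of moves at which the decoded label was $y$. The $z_y$ are integers with $\sum_yz_y\le n_A$.

Summing \eqref{move} over the moves and using the first part of \eqref{lin}, we get
\[
\epsilon_y:=z_y-w_y+n_A\tau-h_y(u_A)\ge0 .
\]
The second part of \eqref{lin} gives $\sum_y\epsilon_y\le n_A-|A|/2+kn_A\tau$.

Let $\zeta(r)$ be the distance from $r$ to the nearest integer. This function is $1$-Lipschitz, and $\zeta(z_y-w_y)=w_y$. Hence
\begin{equation}\label{pattern}
\sum_y\big|\zeta(h_y(u_A))-w_y\big|\le\sum_y(\epsilon_y+n_A\tau)\le n_A-\frac{|A|}2+2kn_A\tau .
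\end{equation}

\medskip\noindent{\em Step 4: a random pattern.}
Take $A=\{y:\sigma_y=1\}$, so that $\sum_y\sigma_yw_y=|A|/2$. We have $\E|A|=k/2$, and $|A|$ is odd with probability $1/2$. Thus $\E(n_A-|A|/2)=1/4$ and $\E\,n_A=(k+1)/4$. By \eqref{pattern} and $k\ge2$,
\[
\E\sup_{u\in U}\sum_y\sigma_y\zeta(h_y(u))\ge\frac k4-\frac14-\frac{k+1}{24}\ge\frac{k-1}8\ge\frac k{16}.
\]
On the other hand, $\sum_y\sigma_yg_y$ has mean zero and $U$ lies in a ball of radius $M$. The contraction inequality therefore bounds the same expectation by
\[
\frac1\lambda\,\E\sup_{u\in U}\Big\langle\sum_y\sigma_yg_y,\,u-u_0\Big\rangle
\le\frac M\lambda\,\E\Big\lVert\sum_y\sigma_yg_y\Big\rVert\le\frac{LM\sqrt k}\lambda\le\frac k{17}.
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let
\[
\gamma=\max\big\{K^{-3/2},\ s,\ (s/B_q)^{1/(q+1)}\big\}\in(0,1],\qquad k=\max\{2,\lceil\gamma^{-2/3}\rceil\}.
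\]
Then $\psi(s)=s\gamma^{-1/3}$, $k\le K$, and $\gamma^{-2/3}\le k\le2\gamma^{-2/3}$. Take $u$, $p$ and $t$ from Lemma~\ref{lem:hard}. Since $t>1/(12k)$,
\begin{equation}\label{gam}
\gamma\le(2/k)^{3/2}\le34\,t/\sqrt k .
\end{equation}

We first create a margin. Let $b$ be a most likely label under $p$, and set $\tilde p=(1-\gamma)p+\gamma e_b\in\PP_k$. Then $m(\tilde p)\ge\gamma$ and $\nu(\tilde p)\le K$. Since $d(u)\ne b$, we also have $t(d(u),\tilde p)=(1-\gamma)t+\gamma\ge t$. The function $\delta(u,\cdot)$ is a supremum of linear functions, hence convex, and it is at most $2LM\le2$. Therefore
\[
\delta(u,\tilde p)\le\delta(u,p)+2\gamma\le85\,t/\sqrt k .
\]

Let $\mu=s\sqrt k/(85t)$. By \eqref{gam} and the definition of $\gamma$, we have $\mu\le s/\gamma\le\min\{1,B_q\gamma^q\}$. Give a point $x_1$ the mass $\mu$ and the conditional law $\tilde p$. Give a point $x_2$ the mass $1-\mu$ and the conditional law $e_1$.

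The probability of a margin at most $\gamma'$ is zero for $\gamma'<\gamma$. It is at most $\mu\le B_q\gamma^q$ for $\gamma\le\gamma'<1$, and at most $1\le B_q$ for $\gamma'\ge1$. So \eqref{noise} holds.

Finally, let $f(x_1)=u$, and let $f(x_2)$ minimize $W(1,\cdot)$ on $U$. Then
\[
\Delta\EE(f)=\mu\,\delta(u,\tilde p)\le s,\qquad
\Delta R(f)\ge\mu t=\frac{s\sqrt k}{85}\ge\frac{\psi(s)}{85}.\qedhere
\]
\end{proof}

\section{Proof of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{tradeoff}]
Take $K=T$, $q=0$ and $B_0=1$, so that $\psi(s)=\min\{\sqrt Ts,s^{2/3}\}$. The loss $V/8$ has scale $1$. If its excess expected loss is $s$, then $\Delta R\le\min\{1,6\psi(8s)\}\le48\min\{1,\psi(s)\}$. For $\alpha\le2/3$ we have $\min\{1,s^{2/3}\}\le s^\alpha$. For $\alpha\ge2/3$ we have
\[
\psi(s)\le(\sqrt Ts)^{3\alpha-2}(s^{2/3})^{3-3\alpha}=T^{3\alpha/2-1}s^\alpha .
\]
The lower bound follows from Theorem~\ref{lower}, applied with $s=1$ and with $s=T^{-3/2}$.
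\end{proof}

\begin{proof}[Proof of Corollary~\ref{sgd}]
This is the usual analysis of stochastic gradient descent. Let $\nor g_\hh\le G$. Convexity, the reproducing property and the bound $\nor{\nabla V}\le2$ give
\[
\nor{f_{i+1}-g}_\hh^2\le\nor{f_i-g}_\hh^2-2\eta\big(V(y_i,f_i(x_i))-V(y_i,g(x_i))\big)+4\eta^2 .
\]
Sum over $i$ and take expectations, noting that $f_i$ is independent of $(x_i,y_i)$. Since $\EE$ is convex,
\[
\E\,\EE(\bar f)-\EE(g)\le\frac{G^2}{2\eta n}+2\eta=\frac{2G}{\sqrt n}.
\]
Take the infimum over $g$. The claim follows from $\Delta R\le6\psi(\Delta\EE)$ and Jensen's inequality, because $\psi$ is concave and nondecreasing.
\end{proof}

\section{Other Norms}\label{app:norms}

We prove the last claim of Remark~\ref{norms}. Let $r'=r/(r-1)$.

For the upper bound, use scores in $\R^T$ with the $\ell^r$ norm, and replace $c_y$ by $e_y$ in \eqref{loss} and in the decoding. Replace $\Omega$ by $N_r$, where $N_r(v)$ is the $\ell^{r'}$ norm of $(S_k(v)/k)_{k\le T}$. The loss is $2$-Lipschitz. Hardy's inequality gives $N_r\le r\nor{\cdot}_{r'}$, so the subgradients of $N_r$, which are conditional minimizers, have $\ell^r$ norm at most $r$. The scale is thus $2r$.

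In the notation of Lemma~\ref{lem:level}, the argument for \eqref{drop} and the convexity of $x\mapsto x^{r'}$ give
\[
r'N_r(p)^{r'-1}\big(N_r(p)-N_r(p')\big)\ge N_r(p)^{r'}-N_r(p')^{r'}\ge\sum_{j\in J}(p_j^{r'}-\theta^{r'})\ge r'\theta^{r'-1}\omega .
\]
Here $\theta\ge p_{(1)}/2$, $\omega\ge t/2$ and $N_r(p)\le r\,p_{(1)}^{1/r}$. As in Lemma~\ref{lem:point},
\[
\delta\ge N_r(p)-N_r(p')\ge\tfrac12(2r)^{-1/(r-1)}\,p_{(1)}^{1/r}\,t\ge\tfrac18\,t^{1+1/r}.
\]
Hence $\Delta R\le(8\Delta\EE)^{r/(r+1)}$.

For the lower bound, the proof of Lemma~\ref{lem:hard} uses the Hilbert structure only through reflexivity and the estimate of $\E\nor{\sum_y\sigma_yg_y}$. Since $r'\le2$, Jensen's inequality in each coordinate $i$ gives
\[
\E\Big\lVert\sum_y\sigma_yg_y\Big\rVert_{r'}^{r'}\le\sum_i\Big(\sum_yg_{y,i}^2\Big)^{r'/2}\le\sum_y\nor{g_y}_{r'}^{r'}\le kL^{r'}.
\]
So the lemma holds with $k^{1/r}$ in place of $\sqrt k$. Take $k=T$, give the resulting pair $(u,p)$ the mass $1/(12Tt)$, and put the remaining mass on a point with $\delta=0$. Then $\Delta R\ge1/(12T)$ and $\Delta\EE\le\frac{17}{12}T^{-1-1/r}$. Letting $T\to\infty$ rules out every exponent above $r/(r+1)$.

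\begin{thebibliography}{99}\small

\bibitem{ANSTW} R.~Adler, T.~Nowicki, G.~\'Swirszcz, C.~Tresser, and S.~Winograd. Error diffusion on simplices: invariant regions, tessellations and acuteness. Stony Brook IMS preprint 14-04, 2014.

\bibitem{APS} B.~\'Avila Pires and C.~Szepesv\'ari. Multiclass classification calibration functions. arXiv:1609.06385, 2016.

\bibitem{BJM} P.~Bartlett, M.~Jordan, and J.~McAuliffe. Convexity, classification, and risk bounds. {\em J. Amer. Statist. Assoc.}, 101:138--156, 2006.

\bibitem{BS} C.~Bennett and R.~Sharpley. {\em Interpolation of Operators}. Academic Press, 1988.

\bibitem{BMN} M.~Blondel, A.~Martins, and V.~Niculae. Learning with Fenchel--Young losses. {\em JMLR}, 21, 2020.

\bibitem{Cao} Y.~Cao, H.~Bao, L.~Feng, and B.~An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel--Young losses. In {\em NeurIPS}, 2025. arXiv:2505.09432.

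\bibitem{DKR} J.~Duchi, K.~Khosravi, and F.~Ruan. Multiclass classification, information, divergence and surrogate risk. {\em Ann. Statist.}, 46, 2018. arXiv:1603.00126.

\bibitem{Fathony} R.~Fathony, A.~Liu, K.~Asif, and B.~Ziebart. Adversarial multiclass classification: a risk minimization perspective. In {\em NIPS}, 2016.

\bibitem{FW} R.~Frongillo and B.~Waggoner. Surrogate regret bounds for polyhedral losses. In {\em NeurIPS}, 2021. arXiv:2110.14031.

\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. {\em Inequalities}. Cambridge University Press, second edition, 1952.

\bibitem{LT} M.~Ledoux and M.~Talagrand. {\em Probability in Banach Spaces}. Springer, 1991.

\bibitem{LSV} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi. Discrepancy of set-systems and matrices. {\em European J. Combin.}, 7:151--160, 1986.

\bibitem{MMZ} A.~Mao, M.~Mohri, and Y.~Zhong. Enhanced $H$-consistency bounds. arXiv:2407.13722, 2024.

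\bibitem{MZ} M.~Mohri and Y.~Zhong. Linear-core surrogates: smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.

\bibitem{MPRS} Y.~Mroueh, T.~Poggio, L.~Rosasco, and J.-J. Slotine. Multiclass learning with simplex coding. In {\em NIPS}, 2012. arXiv:1209.1360.

\bibitem{NBR} A.~Nowak-Vila, F.~Bach, and A.~Rudi. Consistent structured prediction with max-min margin Markov networks. In {\em ICML}, 2020. arXiv:2007.01012.

\bibitem{OBL} A.~Osokin, F.~Bach, and S.~Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. In {\em NIPS}, 2017. arXiv:1703.02403.

\bibitem{SSBD} S.~Shalev-Shwartz and S.~Ben-David. {\em Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem{Sion} M.~Sion. On general minimax theorems. {\em Pacific J. Math.}, 8:171--176, 1958.

\bibitem{TB} A.~Tewari and P.~Bartlett. On the consistency of multiclass classification methods. {\em JMLR}, 8:1007--1025, 2007.

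\bibitem{Zhang} T.~Zhang. Statistical analysis of some multi-category large margin classification methods. {\em JMLR}, 5:1225--1251, 2004.

\end{thebibliography}
\end{document}
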